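# The exact number of limits in the shrinking projection method for an infinite family of asymptotically strictly pseudocontractive mappings in the intermediate sense

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of Tianchai's shrinking projection scheme imposes one cut for every member of an infinite family of mappings. We determine how far this is from a finite procedure. The point reached after $n$ steps is always a function of Baire class at most $n$ of the starting point. For every constant relaxation parameter in $(0,1)$, we construct a single family for which the class is exactly $n$ for all $n$. The family can consist of projections onto half-spaces in $\mathbb R^3$, of firmly nonexpansive mappings on $\mathbb R^2$, or of asymptotically nonexpansive mappings in the intermediate sense on $\mathbb R$. These dimensions are the least possible (for half-spaces, among problems whose solution set has an interior point). In each of the three settings, $n$ nested limits of finite evaluation procedures are sufficient, and in the worst case necessary, to reproduce $n$ steps. We also give a computable list of rational half-spaces and a rational starting point for which the iterates converge linearly to the origin, while the point reached after $n$ steps has the Turing degree of the $n$th jump.

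**MSC:** 47H09; 47J25; 26A21; 03D78

**Keywords:** shrinking projection method; infinite family; asymptotically strictly pseudocontractive in the intermediate sense; Baire class; lower bound; Turing jump

## 1 Introduction

Let $H$ be a real Hilbert space. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $F(T)$ for the fixed point set of $T$, $s_+=\max\{s,0\}$, and $\mathbb N=\{1,2,\dots\}$. Following Sahu, Xu and Yao [1], a mapping $T:H\to H$ is *asymptotically $\kappa$-strictly pseudocontractive in the intermediate sense*, where $0\le\kappa<1$, if there are nonnegative null sequences $\{\gamma_n\}$, $\{\tau_n\}$ such that
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\tau_n\tag{1.1}$$
for all $x,y,n$.

Nakajo and Takahashi [2] obtained strong convergence for a nonexpansive mapping by projecting the starting point onto outer approximations of its fixed point set. Takahashi, Takeuchi and Kubota [3] used nested approximations, and Kimura and Takahashi [4] let all members of an infinite family contribute at every step. Ezeora and Shehu [5] treated infinite families satisfying (1.1) in this simultaneous way.

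Tianchai [6] added a mixed equilibrium problem and a cocoercive inclusion. Let $\Phi,\varphi$ satisfy conditions (A1)–(A5) and (B1) of [6], with solution set $\mathrm{MEP}(\Phi,\varphi)$. We need only that their resolvent $S_r$ is nonexpansive, and is the identity when $\Phi=\varphi=0$. Let $M$ be maximal monotone, $J_{M,\lambda}=(I+\lambda M)^{-1}$, and let $B$ be $\xi$-cocoercive. Let $T_1,T_2,\dots$ be uniformly continuous and satisfy (1.1) with constants $\kappa_i,\gamma_{n,i},\tau_{n,i}$. Put
$$\Omega=\bigcap_iF(T_i)\cap(B+M)^{-1}(0)\cap\mathrm{MEP}(\Phi,\varphi)$$
and
$$\begin{aligned}
y_{n,i}&=\big[(1-\alpha_{n,i}-\beta_{n,i})I+\alpha_{n,i}T_i^n+\beta_{n,i}J_{M,\lambda}(I-\lambda B)\big]\circ S_{r_n},\\
h_{n,i}(x,z)&=\|y_{n,i}(x)-z\|^2-\|x-z\|^2-\gamma_{n,i}\sup_{p\in\Omega}\|x-p\|^2-\tau_{n,i}.
\end{aligned}$$
We call $\{z:h_{n,i}(x,z)\le0\}$ the *cut* of $T_i$ at $x$ in step $n$. The intersection of these cuts over all $i$ is denoted by $D_n(x)$.

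**Theorem T** ([6, Theorem 3.1]) *Suppose that $\Omega$ is nonempty and bounded, $0<\lambda\le2\xi$ and $\inf_nr_n>0$. Suppose that, for each $i$, the sequences $\{\alpha_{n,i}\}$, $\{\beta_{n,i}\}$ have positive infima and $\sup_n\alpha_{n,i}+\sup_n\beta_{n,i}<1-\kappa_i$. Starting from $x_1\in H$ and $C_1=Q_1=H$, set*
$$\begin{cases}C_{n+1}=C_n\cap Q_n\cap D_n(x_n),\\ Q_{n+1}=\{z\in C_n\cap Q_n:\langle x_n-z,x_1-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}\cap Q_{n+1}}x_1.\end{cases}$$
*Then $x_n\to P_\Omega x_1$ in norm.*

Since $x_n=P_{C_n\cap Q_n}x_1$, we have $Q_{n+1}=C_n\cap Q_n$. The scheme is therefore
$$x_{n+1}=P_{D_1(x_1)\cap\dots\cap D_n(x_n)}\,x_1.\tag{1.2}$$

Every step involves infinitely many mappings. A natural improvement of Theorem T would say that the iterates can be approximated by using finitely many of them, or at least that they depend on $x_1$ in a reasonably regular way. The limit $P_\Omega x_1$, after all, is nonexpansive in $x_1$. This paper finds the best general statements of these two kinds.

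Our examples belong to the *basic case*, in which $\Phi=\varphi=0$, $B=M=0$, $\kappa_i=\gamma_{n,i}=0$, $\tau_{n,i}=\tau_n$ and $\alpha_{n,i}=\alpha\in(0,1)$. Then $y_{n,i}=(1-\alpha)I+\alpha T_i^n$. We write
$$q=1-\alpha/2.$$
If $\tau_n=0$ and $T_i$ is the projection onto a half-space $\{\ell\le0\}$, with $\ell$ affine, then its cut at $x$ is
$$\{z:\ell(z)\le q\,\ell(x)\}\ \text{ if }\ell(x)>0,\qquad H\ \text{ if }\ell(x)\le0.\tag{1.3}$$

**Example 1.1** In the $(u,v)$-plane take the half-planes $u\le0$, $u+v\ge0$, $v\le1$, and start at $(1,-1-s)$. Then $x_2=(q,-1)$ for $s=0$, while $x_2\to(q,-q)$ as $s\downarrow0$. Thus an arbitrarily small violation can move the next iterate by a fixed amount.

We show that, with infinitely many mappings, this effect lets one step evaluate an arbitrary lower semicontinuous function $[0,1]\to[0,1]$ and pass the value to the next step (Theorem 3.2). We do so in three settings of the basic case:

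* **(P)** $H=\mathbb R^3$, each $T_i$ is the projection onto a half-space, and $\tau_n=0$.
* **(F)** $H=\mathbb R^2$, each $T_i$ is firmly nonexpansive, and $\tau_n=0$.
* **(I)** $H=\mathbb R$, and each $T_i$ is uniformly continuous and satisfies (1.1) with $\kappa=\gamma_n=0$ and $\tau_n=\alpha^2\rho^{2n}$. The number $\rho\in(0,1)$ depends only on $\alpha$ and is given in (3.8).

It follows that, in the worst case, each step costs exactly one further limit (Corollary 3.3, Theorems 4.1 and 4.2). Theorem 3.4 shows that the dimension cannot be lowered in (F), nor in (P) when $\Omega$ has an interior point.

The closest earlier lower bounds that we know are those of Neumann [7], in the tradition of Specker [8]. Neumann proved that finding a fixed point of a nonexpansive self-mapping of the unit ball of $\ell^2$ is exactly as hard as taking one limit, and likewise finding rates of convergence for Mann and Halpern type iterations. There the iterates are computable and the difficulty lies in their limit. Here the limit is trivial, and the iterates exceed every fixed number of limits. Uba [9, Proposition 4.6] observed that all finite truncations of a countable problem may have too large a solution set. In our example for (P), five of the mappings already determine $\Omega$.

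Counting nested limits is the idea of Hansen's solvability complexity index [10], and the use of Baire classes to bound it from below appears in Colbrook and Hansen [11]. The fact that compositions of semicontinuous functions climb the Baire hierarchy is classical; see Lindenbaum [12]. Our contribution is to realize such compositions by the scheme (1.2), and to find the dimensions in which this is possible.

## 2 Preliminaries

A mapping from a metric space into $H$ has *Baire class $0$* if it is continuous. It has class at most $k+1$ if it is a pointwise norm limit of mappings of class at most $k$. We use the usual Borel classes $\Sigma^0_k$, $\Pi^0_k$, so that $\Sigma^0_1$ means open, $\Pi^0_2$ means $G_\delta$, and $\Sigma^0_3$ means $G_{\delta\sigma}$.

**Lemma 2.1** (Lebesgue–Hausdorff; see [13, Section 24]) *A mapping from a metric space into $\mathbb R^d$ has class at most $k$ if and only if the preimage of every open set is $\Sigma^0_{k+1}$.*

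Identify the subsets of $\mathbb N$ with the points of the compact space $2^{\mathbb N}$. Then $c(A)=\sum_{e\in A}2\cdot3^{-e}$ is a homeomorphism onto the Cantor set. The *Turing jump* $A'$ is the set of $e$ such that the $e$th oracle machine, with oracle $A$, halts on input $e$. Its $n$th iterate is $A^{(n)}$; see [14].

Let $A'_m$ consist of those $e\le m$ for which this computation halts within $m$ steps and consults only $A\cap[1,m]$. The sets $A'_m$ increase to $A'$. Define $j_m:[0,1]\to[0,1]$ by $j_m(c(A))=c(A'_m)$, with linear interpolation across the gaps of the Cantor set. The functions $j_m$ are continuous and nondecreasing in $m$, and
$$\sup_mj_m(c(A))=c(A').\tag{2.1}$$

The next lemma restates standard facts in the form that we need.

**Lemma 2.2** *Let $n\ge1$ and let $X:[0,1]\to\mathbb R^d$ be continuous and injective. There is $\varepsilon>0$ such that no $G:2^{\mathbb N}\to\mathbb R^d$ of class at most $n-1$ satisfies $\|G(A)-X(c(A^{(n)}))\|\le\varepsilon$ for all $A$.*

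*Proof* Fix a computable bijection $\pi:\mathbb N^n\to\mathbb N$ and let
$$W=\{A:\exists k_1\,\forall k_2\,\exists k_3\cdots\ \pi(k_1,\dots,k_n)\in A\}.$$
Every $\Sigma^0_n$ subset of $2^{\mathbb N}$ is built from clopen sets by the same $n$ alternating unions and intersections, so it is a continuous preimage of $W$. The Borel hierarchy is strict [13, Theorem 22.4], and hence $W$ is not $\Pi^0_n$. By Post's theorem [14], whose proof is uniform in the oracle, there is $e$ with $W=\{A:e\in A^{(n)}\}$.

The compact sets $K=\{X(c(A)):e\in A\}$ and $\{X(c(A)):e\notin A\}$ are disjoint. Let $3\varepsilon$ be their distance. If $G$ existed, then $W=\{A:\operatorname{dist}(G(A),K)\le\varepsilon\}$ would be $\Pi^0_n$ by Lemma 2.1. ∎

We also need the familiar stability of convex inequalities under Slater's condition (compare [15]).

**Lemma 2.3** *Let $h_j,h:H\to\mathbb R$ be continuous and convex, with $h_j\to h$ uniformly on bounded sets and $h(p)<0$ for some $p$. If $a_j\to a$, then $P_{\{h_j\le0\}}a_j\to P_{\{h\le0\}}a$.*

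*Proof* Call these projections $z_j$ and $z$. For $0<s<1$ we have $h_j((1-s)z+sp)<0$ for large $j$. Hence $\limsup\|z_j-a\|\le\|z-a\|$. In particular $\{z_j\}$ is bounded, and $\limsup h(z_j)\le0$. Every weak cluster point therefore lies in $\{h\le0\}$ and equals $z$. The bound on the norms gives strong convergence. ∎

**Lemma 2.4** *Suppose that a sequence $\{x_n\}$ satisfies, for all $n$:*

(i) *$x_k\in D_n(x_n)$ for every $k>n$;*

(ii) *$\langle x_{n+1}-x_1,z-x_{n+1}\rangle\ge0$ for every $z\in D_n(x_n)$.*

*Then it is the sequence generated by* (1.2) *from $x_1$.*

*Proof* By (i), $x_{n+1}$ belongs to $D_1(x_1)\cap\dots\cap D_n(x_n)$. By (ii), it is the nearest point to $x_1$ even in the larger set $D_n(x_n)$. ∎

## 3 Main results

**Theorem 3.1** *Under the hypotheses of Theorem T, the mapping $x_1\mapsto x_{n+1}$ has Baire class at most $n$.*

*Proof* For $p_1,\dots,p_n\in H$ and $m\in\mathbb N$, let $Z_{n,m}(p_1,\dots,p_n)$ be the minimizer $Z$ of
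$$\Psi(z)=\|z-p_1\|^2+m\sum_{k\le n}\sum_{i\le m}h_{k,i}(p_k,z)_+.$$
Each $h_{k,i}(p,\cdot)$ is affine, with coefficients continuous in $p$. We have $\|Z-p_1\|^2\le\Psi(p_1)$, so the minimizers are locally bounded. If $\tilde\Psi,\tilde Z$ correspond to other points $\tilde p_k$, strong convexity gives
$$2\|Z-\tilde Z\|^2\le(\Psi-\tilde\Psi)(\tilde Z)-(\Psi-\tilde\Psi)(Z).$$
Thus $Z_{n,m}$ is continuous.

Let $z_m=Z_{n,m}(x_1,\dots,x_n)$. Comparison with $x_{n+1}$ gives $\Psi(z_m)\le\|x_{n+1}-x_1\|^2$. Hence $\|z_m-x_1\|\le\|x_{n+1}-x_1\|$, and $\limsup_mh_{k,i}(x_k,z_m)\le0$ for all $k\le n$ and all $i$. By (1.2), the only weak cluster point of $\{z_m\}$ is $x_{n+1}$, and the norm bound yields $z_m\to x_{n+1}$.

Given $\mathbf m=(m_1,\dots,m_n)$, put $x_1^{\mathbf m}=x_1$ and $x_{k+1}^{\mathbf m}=Z_{k,m_k}(x_1^{\mathbf m},\dots,x_k^{\mathbf m})$. These points are continuous in $x_1$. Letting $m_1\to\infty$ replaces $x_2^{\mathbf m}$ by $x_2$ in the recursion. Letting $m_2\to\infty$ then replaces $x_3^{\mathbf m}$ by $x_3$, and so on. Therefore
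$$x_{n+1}=\lim_{m_n\to\infty}\cdots\lim_{m_1\to\infty}x_{n+1}^{\mathbf m},\tag{3.1}$$
which proves the theorem. ∎

A *program* is an array of continuous functions $f_{n,m}:[0,1]\to[0,1]$, nondecreasing in $m$. We put $f_n=\sup_mf_{n,m}$. Every sequence of lower semicontinuous self-mappings of $[0,1]$ arises in this way.

**Theorem 3.2** *Fix $\alpha\in(0,1)$ and one of the settings* (P), (F), (I). *There are continuous injective arcs $X_n:[0,1]\to H$ and a nonempty compact convex set $\Omega$ with the following property. For each program there is a family $\{T_i\}$ in that setting, with $\bigcap_iF(T_i)=\Omega$, such that for every $t_1\in[0,1]$ the scheme* (1.2) *started at $X_1(t_1)$ produces*
$$x_n=X_n(t_n),\qquad t_{n+1}=f_n(t_n).\tag{3.2}$$
*Each $T_i$ depends on at most one function $f_{n,m}$, with $(n,m)$ determined by $i$. In* (P) *and* (F)*, $\Omega$ is a polytope with nonempty interior.*

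*Proof* We construct the arcs and mappings without reference to $t_1$. We then define $x_n$ by (3.2) and check the conditions of Lemma 2.4.

*First, we set up a frame common to* (P) *and* (F). Use Euclidean coordinates $(u,v,w)$, omitting $w$ in (F). Put $u_n=q^{n-1}$, $g(u)=u^2-2u$, and
$$\Omega=\{u\le0,\ -2u\le v\le1,\ -2u\le w\le1\}.$$
For a rational $\delta\in(0,(1-q)^2/3]$, to be fixed shortly, let
$$X_n(t)=\begin{cases}(u_n,g(u_n))+\delta u_n^2\,(0,t)&\text{in (F)},\\
(u_n,g(u_n),g(u_n))+\delta u_n^2\,\big(0,\tfrac14(1-t)^2,t\big)&\text{in (P), $n$ odd},\\
(u_n,g(u_n),g(u_n))+\delta u_n^2\,\big(0,t,\tfrac14(1-t)^2\big)&\text{in (P), $n$ even}.\end{cases}$$
Let $R_n$ be the union of $\Omega$ and all arcs other than $X_n$ and $X_{n+1}$. It is compact, since the arcs shrink to $0\in\Omega$.

Fix $n$. Let $N$ be any convex combination of the coordinate functions $v,w$, with $N=v$ in (F). Define the affine functions
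$$a=\frac{u_n-u}{u_n-u_{n+1}},\qquad b=\frac{N-(1-a)g(u_n)-a\,g(u_{n+1})}{\delta u_n^2}.$$
Then $a=0$ on $X_n$, $a=1$ on $X_{n+1}$, and $0\le b\le1$ on both arcs. On $R_n$ we have $N\ge u_+^2-2u$, and $s=u/u_n$ lies outside $(q^2,1/q)$. Thus, on $R_n$,
$$\delta b\ge s_+^2-(1+q)s+q,\qquad a=\frac{1-s}{1-q}.$$
The lower bound for $\delta b$ is positive for $s\notin(q^2,1/q)$ and grows at least linearly as $|s|\to\infty$. So we can fix $\delta$, depending only on $q$, such that
$$b\ge10(1+|a|)\quad\text{on }R_n.\tag{3.3}$$

Consider
$$L_N=(1-a)N(x_n)+aN(x_{n+1})-N=\delta u_n^2\big[(1-a)b(x_n)+a\,b(x_{n+1})-b\big].$$
This affine function vanishes at $x_n$ and $x_{n+1}$, and by (3.3) it is negative on $R_n$. Since $g(u_{n+1})-g(u_n)\ge(1-q)^2u_n\ge\delta u_n^2$, we have $N(x_{n+1})\ge N(x_n)$. Consequently
$$u(z)\le u_{n+1},\ \ L_N(z)\le0\quad\Longrightarrow\quad N(z)\ge N(x_{n+1}).\tag{3.4}$$
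The first coordinate of $x_{n+1}-x_1$ is negative. Each other coordinate is within $\delta$ of $(1-u_{n+1})^2\ge3\delta$. Hence
$$x_{n+1}-x_1=(\bar u,\bar v,\bar w),\qquad\bar u<0,\quad\bar v,\bar w>0,\quad\tfrac12\le\bar v/\bar w\le2.\tag{3.5}$$

The family will contain the projections onto the half-spaces defining $\Omega$. Every other member will be nonexpansive, will have a *level* $j$, and will fix $R_j$ pointwise. The common fixed point set is then $\Omega$.

The arcs satisfy all inequalities defining $\Omega$ except $u\le0$. By (1.3), the cut of that half-space at $x_n$ is $\{u\le u_{n+1}\}$, which contains all later $x_k$. A mapping of level $j\notin\{n-1,n\}$ fixes $x_n$, so its cut is $H$. Every cut of a nonexpansive mapping contains the fixed points of that mapping. So the cuts of level $n-1$ contain all $x_k$ with $k\ge n+1$, and those of level $n$ contain all $x_k$ with $k\ge n+2$. Condition (i) of Lemma 2.4 thus reduces to
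$$\text{every cut of level $n$ at $x_n$ in step $n$ contains }x_{n+1}.\tag{3.6}$$

*Next, we complete case* (P). Call an affine function $\ell$ *$(n,m)$-admissible* if

(a) $\ell<0$ on $R_n$;

(b) $\min\{\ell(X_n(t)),\ell(X_{n+1}(t'))\}<0$ for all $t,t'\in[0,1]$ with $t'\ge f_{n,m}(t)$.

By compactness, admissibility is an open condition on $\ell$. For each triple $(n,m,\ell)$, with $\ell$ nonconstant and having rational coefficients, include one mapping. If $\ell$ is $(n,m)$-admissible, it is the projection onto $\{\ell\le0\}$ and has level $n$. Otherwise it is another copy of the projection onto $\{u\le0\}$.

If $\ell$ is $(n,m)$-admissible and $\ell(x_n)>0$, then $\ell(x_{n+1})<0$ by (b), because $t_{n+1}\ge f_{n,m}(t_n)$. With (1.3), this proves (3.6).

We claim that $L_N\le0$ on $D_n(x_n)$ whenever
$$t'\ge f_n(t)\quad\Longrightarrow\quad L_N(X_n(t))<0\ \text{ or }\ L_N(X_{n+1}(t'))\le0.\tag{3.7}$$
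Indeed, for small $\epsilon>0$, the function $L_N-\epsilon a$ satisfies (a), and it satisfies (b) with $f_n$ in place of $f_{n,m}$. The compact sets $\{(t,t'):t'\ge f_{n,m}(t)\}$ decrease to $\{(t,t'):t'\ge f_n(t)\}$. Hence $L_N-\epsilon a$ is $(n,m)$-admissible for some $m$. Since it vanishes at $x_n$, it is a limit of rational admissible functions $\ell$ with $\ell(x_n)>0$. For $z\in D_n(x_n)$, (1.3) gives $\ell(z)\le q\ell(x_n)$, and in the limit $L_N(z)\le\epsilon a(z)$. Letting $\epsilon\to0$ proves the claim.

Suppose that $n$ is odd; for even $n$, exchange $v$ and $w$. Put $\sigma_1=(1-t_n)/2$, $\sigma_2=(1-t_{n+1})/2$, and
$$N_1=\frac{v+\sigma_1w}{1+\sigma_1},\qquad N_2=\frac{\sigma_2v+w}{1+\sigma_2}.$$
Up to an additive constant and a positive factor, $N_1(X_n(t))$ is $\frac14(1-t)^2+\sigma_1t$, whose unique minimizer is $t_n$. In the same sense $N_1(X_{n+1}(t'))$ is $t'+\frac14\sigma_1(1-t')^2$, which is increasing. So (3.7) holds for $N_1$, by the first alternative if $t\ne t_n$ and by the second if $t=t_n$. The function $N_2(X_{n+1}(t'))$ is minimal at $t_{n+1}$, so the second alternative always holds for $N_2$.

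By (3.4), every $z\in D_n(x_n)$ therefore satisfies $\langle\mathbf e,z-x_{n+1}\rangle\ge0$ for
$$\mathbf e=(-1,0,0),\quad(0,1,\sigma_1),\quad(0,\sigma_2,1).$$
Since $\sigma_1,\sigma_2\in[0,\frac12]$, (3.5) shows that $x_{n+1}-x_1$ is a nonnegative combination of these three vectors. This proves (ii).

*Next, we complete case* (F). Here $(a,b)$ are affine coordinates on the plane, in which $X_n(t)=(0,t)$ and $X_{n+1}(t')=(1,q^2t')$. For each $m$ we construct one mapping of level $n$. Put
$$\sigma(t)=q^2f_{n,m}(t)-t-2/m,\qquad\mu(b)=\sqrt{1+b^2}-2b,\qquad\nu(s)=7\sqrt{1+s^2}.$$
On $[0,1]$ we have $|\sigma|\le3$ and $-2\le\mu'<-1$, while $\nu'$ is a homeomorphism of $\mathbb R$ onto $(-7,7)$. So there is a compactly supported $C^2$ function $\chi$ such that
$$\left|\frac{\nu'(\chi(t))}{|\mu'(t)|}-\sigma(t)\right|<\frac1{2m},\qquad0\le t\le1.$$
For large $\Lambda$, set
$$\omega(a,b)=\mu(b)+\Lambda^{-1}\nu(\Lambda a+\chi(b)).$$
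Its first and second derivatives are bounded. Its Hessian in these coordinates is
$$\Lambda^{-1}\nu''\,(\Lambda,\chi')^{\mathsf T}(\Lambda,\chi')+\operatorname{diag}\big(0,\ \mu''+\Lambda^{-1}\nu'\chi''\big).$$
Since $\mu''$ has a positive lower bound on the support of $\chi$, the function $\omega$ is convex for large $\Lambda$.

As $\Lambda\to\infty$, $\omega$ tends uniformly to $\mu(b)+7|a|$, which is at most $-9$ on $R_n$ by (3.3). Also $\partial_a\omega(0,t)=\nu'(\chi(t))$, and $\partial_b\omega(0,t)\to\mu'(t)$ uniformly. Fix $\Lambda$ so large that $\omega$ is convex, $\omega\le-2$ on $R_n$, and, on $X_n$,
$$\partial_b\omega<0,\qquad\left|\frac{\partial_a\omega}{|\partial_b\omega|}-\sigma\right|<\frac1{2m}.$$
Note that $\omega\ge\mu>-1$ on $X_n$. Using the Euclidean gradient, define
$$T=I-\epsilon\min\{1,(\omega+2)_+\}\nabla\omega.$$
The vector field multiplying $\epsilon$ is bounded and Lipschitz. It is the gradient of a convex nondecreasing function of $\omega$, and hence of a convex function. By the Baillon–Haddad theorem [16], an $L$-Lipschitz gradient of a convex function is $1/L$-cocoercive. So $T$ is firmly nonexpansive for small $\epsilon>0$. It fixes $R_n$ pointwise.

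For $x=X_n(t)$ and $y=(1-\alpha)x+\alpha T^nx$ we have $x-y=\alpha n\epsilon(\nabla\omega(x)+O(\epsilon))$, uniformly in $t$. The cut is $\{z:\langle x-y,z-x\rangle\le-\frac12\|x-y\|^2\}$. Dividing by $\alpha n\epsilon$, we can fix $\epsilon$ so small that, for every $t$, this cut has the form
$$\{b\ge t+e_0+e_1a\},\qquad|e_0|\le1/m,\quad|e_1-\sigma(t)|\le1/m.$$

At $t=t_n$ we get $t_n+e_0+e_1\le q^2f_{n,m}(t_n)\le q^2t_{n+1}$, which is (3.6). Letting $m\to\infty$ shows that every point of $D_n(x_n)$ satisfies $b\ge t_n+(q^2t_{n+1}-t_n)a$, that is, $L_v\le0$. Now (3.4) and (3.5) give (ii).

*Finally, we treat case* (I). For $x+e>0$ put
$$E(x,e)=x-\frac\alpha2\Big(x+e-\frac1{x+e}\Big),\qquad\rho=E(1,\alpha/4)\in(0,1).\tag{3.8}$$
The function $E$ is strictly decreasing in $e$. Choose a new $\delta>0$ so that $\rho(1+\delta)<1$ and
$$E(x,\alpha/2)<\rho<\rho(1+\delta)<E(x,0),\qquad1\le x\le1+\delta.\tag{3.9}$$
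Let $\Omega=\{0\}$ and $X_n(t)=\rho^n(1+\delta(1-t))$. Then $\{x_n\}$ is decreasing. Expanding the squares, with $\tau_n=\alpha^2\rho^{2n}$, shows that
$$\text{if }T^n(\rho^nx)=-\rho^ne\text{ and }x+e>0,\text{ the cut at }\rho^nx\text{ in step }n\text{ is }(-\infty,\rho^nE(x,e)].\tag{3.10}$$

Fix $n,m$. By (3.9), there is a continuous $e:[0,1]\to(0,\alpha/2)$ with
$$\rho^nE\big(1+\delta(1-t),e(t)\big)=X_{n+1}(f_{n,m}(t)).$$
Put $\eta=\alpha\rho^n/2$ and $l=\eta/n$. Define a mapping of level $n$ by
$$Tx=\begin{cases}0,&x\le0,\\-2n\min\{x,l-x\},&0\le x\le l,\\x-l,&l\le x\le\eta,\end{cases}\qquad
TX_n(t)=\begin{cases}-\rho\,e(t),&n=1,\\(n-2)l+\dfrac{\rho^ne(t)}{2n},&n\ge2.\end{cases}$$
Interpolate linearly on $[\eta,\rho^n]$, and continue by a constant to the right of the arc. This mapping is uniformly continuous.

The range of $T$ lies in $[-\eta,(n-1)l]$, and $T$ maps $[-\eta,jl]$ into $[-\eta,(j-1)l]$ for $1\le j\le n$. Hence $T^{n+1}=0$ and $F(T)=\{0\}$. For $k\le n$ we have $|T^kx-T^ky|^2\le4\eta^2=\tau_n\le\tau_k$. So $T$ belongs to setting (I). By construction, $T^nX_n(t)=-\rho^ne(t)$, and $0\le T^kx\le\eta$ whenever $x\ge\rho^n$ and $1\le k<n$.

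Consider the cuts at $x_n$ in step $n$. For a mapping of level other than $n$, (3.10) applies with $-\alpha/2\le e\le0$, so its cut contains $(-\infty,x_{n+1}]$ by (3.9). The cuts of level $n$ are $(-\infty,X_{n+1}(f_{n,m}(t_n))]$, $m\in\mathbb N$. Thus $D_n(x_n)=(-\infty,x_{n+1}]$, and both conditions of Lemma 2.4 hold. ∎

**Corollary 3.3** *For every $\alpha\in(0,1)$ and each of* (P), (F), (I)*, there is one family satisfying the hypotheses of Theorem T such that, for every $n\ge1$, the mapping $x_1\mapsto x_{n+1}$ has Baire class exactly $n$.*

*Proof* Apply Theorem 3.2 with $f_{n,m}=j_m$. By (2.1), the starting point $X_1(c(A))$ leads to $x_{n+1}=X_{n+1}(c(A^{(n)}))$. This starting point is continuous in $A$, so Lemma 2.2 excludes class $n-1$. Theorem 3.1 gives the upper bound. ∎

The next theorem marks the boundary of this behavior.

**Theorem 3.4** *Consider the basic case, with $\Omega$ nonempty and bounded and all $T_i$ nonexpansive.*

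(1) *If all $\tau_n>0$, then every mapping $x_1\mapsto x_n$ is continuous, in any Hilbert space.*

(2) *If all $\tau_n=0$ and $H=\mathbb R$, then every such mapping is continuous.*

(3) *If all $\tau_n=0$, $H=\mathbb R^2$, the $T_i$ are projections onto half-planes, and $\Omega$ has an interior point, then every such mapping has Baire class at most $2$.*

*Proof* (1) Fix $p\in\Omega$. The mappings $y_{n,i}$ are nonexpansive and fix $p$. Hence $h_n=\sup_ih_{n,i}$ is finite, Lipschitz on bounded subsets of $H\times H$, and convex in its second variable. Moreover $h_n(x,p)\le-\tau_n$. Apply Lemma 2.3 inductively to $\max_{k\le n}h_k(x_k,\cdot)$.

(2) Let $p=\max\Omega$. For $x\ge p$ we have $|y_{n,i}(x)-p|\le x-p$. So $G_n(x)=\inf_i(x+y_{n,i}(x))/2$ belongs to $[p,x]$, and $D_n(x)\cap(-\infty,x]=(-\infty,G_n(x)]$. By induction, $x_{n+1}=G_n(x_n)$ for $x_1\ge p$, and $G_n$ is nonexpansive. The case $x_1\le\min\Omega$ is symmetric, and for $x_1\in\Omega$ the sequence is constant.

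(3) Write the half-planes as $\{\ell_i\le0\}$ with $\|\nabla\ell_i\|=1$. Let $\mathcal S$ be the closure of $\{\ell_i\}$ in the space of affine functions. There are $p\in\Omega$ and $r>0$ with $\ell(p)\le-r$ for all $\ell\in\mathcal S$. Put
$$h_x(z)=\max\Big\{-r,\ \sup_{\ell\in\mathcal S,\ \ell(x)>0}\big(\ell(z)-q\ell(x)\big)\Big\}.$$
This function is convex and $1$-Lipschitz, $h_x(p)=-r$, and $D_n(x)=\{h_x\le0\}$. For these functions, pointwise and locally uniform convergence agree. For fixed $z$, the function $x\mapsto h_x(z)$ is lower semicontinuous.

Call a mapping *piecewise continuous* if its domain is covered by countably many $G_\delta$ sets on which its restrictions are continuous. We show that $x\mapsto h_x$ has this property.

Let $U$ range over the finite unions, including the empty union, of members of a countable base of $\mathcal S$. Put $E_U=\{x:\ell(x)\le0\text{ for all }\ell\in U\}$, a closed convex set. Call $\ell\in\mathcal S$ *dormant at $x$* if $\ell(x)=0$ and $x\in E_U$ for some $U$ containing $\ell$.

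If at least three functions are dormant at $x$, two of them have linearly independent gradients. Then $x$ is a corner of some $E_U$. A planar convex set has only countably many corners, since their normal cones have disjoint nonempty interiors. So there are only countably many such $x$.

For any other $x$, choose $U$ that contains all functions dormant at $x$ and satisfies $x\in E_U$. Let $x^j\to x$ within $E_U$, and let $\ell^j\in\mathcal S$ satisfy $\ell^j(x^j)>0$. The functions $\ell^j$ lie outside $U$. They form a bounded sequence, because $-\|x^j-p\|\le\ell^j(p)\le-r$. Any cluster point $\ell$ lies in $\mathcal S\setminus U$ and satisfies $\ell(x)\ge0$. As it is not dormant, it is a limit of members of $\mathcal S$ that are positive at $x$. Hence $\ell(z)-q\ell(x)\le h_x(z)$.

It follows that $\limsup_jh_{x^j}(z)\le h_x(z)$ for all $z$. So $x$ is a continuity point of the restriction of $x\mapsto h_x$ to $E_U$. The continuity points of each such restriction form a $G_\delta$ set. These sets and countably many singletons cover the plane, as required.

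Piecewise continuity is preserved by composition and by forming finite tuples. By Lemma 2.3, $x_{n+1}$ is a continuous function of $(x_1,h_{x_1},\dots,h_{x_n})$. By induction, $x_1\mapsto x_n$ is piecewise continuous. Preimages of open sets are therefore $G_{\delta\sigma}$, and Lemma 2.1 applies. ∎

**Remark 3.5**

1. By parts (2) and (3), the dimension in Corollary 3.3 cannot be lowered in (F), nor in (P) if $\Omega$ is to have an interior point.
2. By part (1), arbitrarily small positive tolerances $\tau_n$ restore continuity for nonexpansive families. Setting (I) shows that they do not do so for mappings that satisfy (1.1) only in the intermediate sense.
3. Ezeora and Shehu [5] project $x_1$ onto $D_n(x_n)\cap\{z:\langle x_k-z,x_1-x_k\rangle\ge0,\ k\le n\}$. Under the conditions of Lemma 2.4, this set contains $x_{n+1}=P_{D_n(x_n)}x_1$. Their scheme thus produces the same sequences (3.2), and our lower bounds apply to it too.

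## 4 Applications

We first count the limits needed when the starting point is fixed and the mappings are unknown. A *finite procedure* is a deterministic rule that asks for finitely many exact values $T_i(z)$, choosing $i$ and $z$ adaptively, and then returns a point of $H$. There is no restriction on its other computations and no uniform bound on its number of questions.

A *tower of height $k$* is an array $\Gamma_{m_1,\dots,m_k}$ of finite procedures for which $\lim_{m_k}\cdots\lim_{m_1}\Gamma_{m_1,\dots,m_k}$, including all inner limits, exists for every family under consideration. A tower of height $0$ is a single finite procedure.

**Theorem 4.1** *Fix $\alpha\in(0,1)$ and one of the settings* (P), (F), (I)*, and consider its families with $\Omega$ nonempty and bounded.*

(1) *For each starting point and each $n\ge1$, some tower of height $n$ returns $x_{n+1}$ for all these families.*

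(2) *There are a starting point and numbers $\varepsilon_n>0$ such that no tower of height $n-1$ returns a point within $\varepsilon_n$ of $x_{n+1}$ for all these families. This holds even for the families whose solution set is the fixed set $\Omega$ of Theorem 3.2.*

*Proof* In the basic case, $h_{k,i}(x,\cdot)$ is determined by $k$ evaluations of $T_i$. So (3.1) proves (1).

For (2), start at $X_1(0)$. For $A\subset\mathbb N$, apply Theorem 3.2 to the program with constant functions $f_{1,m}=c(A'_m)$ and with $f_{n,m}=j_m$ for $n\ge2$. The resulting family $\{T_i^A\}$ gives $x_{n+1}=X_{n+1}(c(A^{(n)}))$.

Each $T_i^A$ depends on only finitely many bits of $A$. The output of a finite procedure is therefore locally constant in $A$, and the output of a tower of height $n-1$ has class at most $n-1$. Lemma 2.2 supplies $\varepsilon_n$. ∎

In particular, running the scheme with $T_1,\dots,T_m$ and letting $m\to\infty$ can already fail to recover $x_3$.

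The obstruction persists when the whole family is given by a known computer program. A point of $\mathbb R^d$ is *computable from* a set $A$ if an algorithm with oracle $A$ approximates it to any requested accuracy. It has the *Turing degree of $A$* if, in addition, such approximations allow membership in $A$ to be decided.

**Theorem 4.2** *Let $\alpha\in(0,1)$ be rational. In setting* (P)*, consider a computable list of rational half-spaces with nonempty bounded intersection, and a rational starting point. Then $x_{n+1}$ is computable from $\emptyset^{(n)}$. There are one such list and one such starting point for which, for every $n\ge1$,*
$$x_{n+1}\text{ has the Turing degree of }\emptyset^{(n)},\qquad\|x_{n+1}\|\le3q^n.$$

*Proof* The minimizers $Z_{n,m}$ can be computed from their arguments, uniformly in $m$. Indeed, they lie in a known ball, and strong convexity converts accuracy in $\Psi$ into accuracy in $z$. By the limit lemma [14], the limit of a convergent sequence computable from $A$ is computable from $A'$. Since $x_{n+1}=\lim_mZ_{n,m}(x_1,\dots,x_n)$, the first assertion follows by induction.

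For the example, take $f_{n,m}=j_m$ and the rational point $x_1=X_1(0)$. The arcs are polynomials with rational coefficients, and the $j_m$ are piecewise linear with rational vertices. All these data are computable from $n$ and $m$.

If a rational $\ell$ is $(n,m)$-admissible, this can be verified in finite time. Condition (b) says that a computable continuous function has a negative maximum on the unit square, after the substitution $t'=j_m(t)+s(1-j_m(t))$. For (a), first check the vertices of $\Omega$. Then $\ell(0)<0$, and the bound $\|X_k(t)\|\le3q^{k-1}$ leaves only finitely many arcs to check.

Thus an algorithm lists the five half-spaces defining $\Omega$ and all the admissible rational half-spaces. Order and repetition do not affect (1.2). By Theorem 3.2 and (2.1),
$$x_{n+1}=X_{n+1}\big(c(\emptyset^{(n)})\big).$$
One coordinate of $X_{n+1}$ is a nonconstant rational affine function of $t$, and the digits of a point of the Cantor set can be read from approximations to it. Hence $x_{n+1}$ computes $\emptyset^{(n)}$. The norm estimate is the bound on the arcs above. ∎

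The decoding is uniform in $n$. So the trajectory in Theorem 4.2 determines, by an algorithm, the truth of every first-order statement of arithmetic, although its limit is the origin.

These lower bounds concern the iterates of (1.2), and they do not prevent reaching the same limit by a different sequence. If step $n$ uses only the cuts with $i\le n$, the convergence proof in [6] still applies, because it fixes $i$ before letting $n\to\infty$. Such finite activation rules are well known; see [17]. Theorem 4.1 shows that, in general, neither this modification nor any other finite procedure can track the original iterates to arbitrary accuracy.
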